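\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EI}{\mathbb{E}_{\mathrm{IND}}}
\newcommand{\PR}{\mathrm{Pr}}
\newcommand{\PI}{\mathrm{Pr}_{\mathrm{IND}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\title{A Sharp Spectral Bound of the Information Flow on Trees\\ for Channels with Small $\chi^2$-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state travels from the root of a $d$-ary tree to its leaves, crossing the same finite, irreducible and aperiodic channel on every edge. For binary channels and Potts channels, the root cannot be reconstructed when $d|\theta_1|\le 1$, where $\theta_1$ is the second eigenvalue of the channel.

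We prove this percolation bound, with the same constant $1$ and including equality, for every reversible channel whose non-unit eigenvalues satisfy $d(\sum_k\theta_k^2)^{1/2}\le c_*\log d$. Here $c_*>0$ is an absolute constant, so that neither the size of the alphabet nor the equilibrium distribution plays a role. For non-reversible channels, the result holds with singular values in place of eigenvalues. The constant $1$ is optimal, and so is the order $\log d$.

It follows that, if $1\le K\le c_*^2\log^2 d$, then the infimum of $|\theta_1|$ over the reversible channels on at most $K+1$ states that allow reconstruction is exactly $1/d$. For large $d$, this fails with $O(\log^2 d)$ states.
\end{abstract}

\section{Introduction}

Take a tree with $g$ levels in which no node has more than $d\ge2$ children. Its root holds a state of the alphabet $\mathbb A=\{0,\dots,K\}$. A node in state $i$ gives state $j$ to a child with probability $p_{ij}$, independently for different children. We assume throughout that the channel $P=(p_{ij})$ is irreducible and aperiodic, and we write $\pi$ for its equilibrium distribution. Only the \emph{pattern} $\partial$ of states at the leaves is observed.

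The reconstruction problem is \emph{unsolvable in expectation} if, for any two root states, the total variation distance between the corresponding laws of $\partial$ tends to $0$ as $g\to\infty$. Otherwise we call it \emph{solvable}. We want to recognize unsolvability from the spectrum of $P$.

For binary channels and Potts channels, a percolation argument gives unsolvability when $d|\theta_1|\le1$, where $\theta_1$ is a non-unit eigenvalue of largest modulus \cite{Mossel01,survey}. Manuel \cite{Manuel} looked for a condition of this form for arbitrary channels. In the reversible case, he obtained unsolvability in expectation when
\begin{equation}\label{eq:manuel}
d|\theta_1|<\min\Big\{\frac13,\ \frac85\,\frac{\min_i\pi_i}{\sqrt{1-\min_i\pi_i}}\Big\}.
\end{equation}
One rare state is enough to make the right-hand side arbitrarily small. We show that it can be replaced by $1$, as long as a single edge does not carry too much $\chi^2$-information.

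Let $\theta$ be the operator norm of $P-\one\pi^T$ on $L_2(\pi)$, and let
\[
\chi^2:=\sum_{i,j}\pi_i\pi_j\Big(\frac{p_{ij}}{\pi_j}-1\Big)^2
\]
be the $\chi^2$-information between a parent and its child. Thus $\theta$ is the largest singular value of this operator, and $\chi^2$ is the sum of its squared singular values. If $P$ is reversible with eigenvalues $1,\theta_1,\dots,\theta_K$, then $\theta=|\theta_1|$ and $\chi^2=\theta_1^2+\dots+\theta_K^2$.

\begin{theorem}[Percolation bound]\label{thm:main}
There is an absolute constant $c_*>0$ such that, for every $d\ge2$ and every irreducible, aperiodic channel on a finite alphabet, the reconstruction problem on a $d$-ary tree is unsolvable in expectation if
\[
d\theta\le1\qquad\text{and}\qquad d\chi\le c_*\log d .
\]
\end{theorem}

Both conditions are needed. By a theorem of Mossel \cite{Mossel01}, for every $\theta\in(1/d,1)$ there is a binary channel, for which $\chi=\theta$, that is solvable on the complete $d$-ary tree. In Section \ref{sec:solvable} we construct solvable reversible channels with $d\chi=50\log d$ and $d\theta\to0$. Since $\chi^2\le(\operatorname{rank}P-1)\theta^2\le K\theta^2$, we obtain an exact threshold, together with the order of the range in which it holds.

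\begin{cor}\label{cor:main}
On the complete $d$-ary tree, the following holds.
\begin{itemize}
\item[a)] A reversible channel with $\operatorname{rank}P\le1+c_*^2\log^2d$ and $d|\theta_1|\le1$ is unsolvable in expectation.
\item[b)] If $1\le K\le c_*^2\log^2d$, then the infimum of $|\theta_1|$ over all solvable reversible channels on at most $K+1$ states equals $1/d$, and it is not attained.
\item[c)] If $d\ge10^7$, then there is a solvable reversible channel with $K\le10^4\log^2d$ and $d|\theta_1|<1$.
\end{itemize}
\end{cor}

So on any fixed alphabet, the bound $d|\theta_1|\le1$ is valid for all reversible channels from some degree onwards, and this degree is $\exp(\Theta(\sqrt K))$ as $K\to\infty$. We do not compute $c_*$. In particular, we do not decide whether the bound holds for all reversible four-state channels on the binary tree.

The idea of the proof is the following. At $d\theta=1$, strong evidence for a rare state may pass from children to parent without becoming less frequent. However, its likelihood ratio drops, on average by a factor close to $d$ per level. We detect this loss with a Hellinger divergence whose order is $1-\Theta(1/\log d)$. The loss is small, and two effects could compensate it. Different children may rule out each other's explanations, and evidence may return to a rare state through the frequent states. We control the first effect by a quadratic bound of the dependence factor, and the second by expanding two levels at once.

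Section \ref{sec:previous} reviews earlier work, and Section \ref{sec:likelihoods} sets up the likelihood recursion. Sections \ref{sec:divergence}--\ref{sec:forms} contain the inequalities that we need. In Section \ref{sec:flow} we bound the information flow from children to parent, and in Section \ref{sec:unsolvable} we prove Theorem \ref{thm:main}. Section \ref{sec:solvable} contains the solvable examples and the proof of Corollary \ref{cor:main}.

\section{Comparison with previous results}\label{sec:previous}

On the complete $d$-ary tree, every channel with $d|\theta_1|^2>1$ is solvable \cite{KS}. This is the exact threshold for symmetric and nearly symmetric binary channels \cite{BRZ,BCMR}, and for the three-state Potts channel at large degree \cite{Sly}. Recent preprints treat all degrees for the three-state and the ferromagnetic four-state Potts channels \cite{OAI3,OAI4}. For general channels, $d|\theta_1|^2=1$ is the threshold of robust reconstruction \cite{JM}, but not of reconstruction. The percolation bound of \cite{Mossel01} and its refinements \cite{MP,Martin} rely on the special form of binary and Potts channels.

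For an arbitrary channel, unsolvability follows if the contraction coefficient of the relative entropy, or of its symmetrized version, is smaller than $1/d$ \cite{GP,FK}. The spectral bound of the former coefficient in \cite{MZ} depends on $\min_i\pi_i$, and these one-step criteria are of a different nature from Theorem \ref{thm:main}. For example, take $\pi=(\frac{1-\epsilon}2,\frac{1-\epsilon}2,\frac\epsilon2,\frac\epsilon2)$ and
\[
\Big(\frac{p_{ij}}{\pi_j}-1\Big)=\begin{pmatrix}0&U\\U&0\end{pmatrix},\qquad U=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
Then $\theta=\sqrt{\epsilon(1-\epsilon)}$. A point mass on a rare state shows that the coefficient of the relative entropy is at least $(1-\epsilon)\log2/\log(2/\epsilon)$. Hence that criterion only reaches degrees of order $\log(1/\theta)$, while for small $\epsilon$ our theorem reaches $d=\lfloor1/\theta\rfloor$.

The closest work is \cite{Manuel}, from which we take the memory vector, the product law $\PI$ and the dependence factor. Our $\theta$ is the best contraction constant of the memory vector in the sense of that paper. Manuel also studies unsolvability for every pattern. We make no claim about that stronger notion.

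\section{Likelihoods on a $d$-ary tree}\label{sec:likelihoods}

Removing leaves cannot increase total variation distances, so from now on the tree is complete.

\subsection{The kernel of the channel}
Write $\langle x,x'\rangle_\pi=\sum_i\pi_ix_ix_i'$ and $\|x\|_\pi^2=\langle x,x\rangle_\pi$. For a doubly indexed expression we put $\av{A_{ij}}:=\sum_{i,j}\pi_i\pi_jA_{ij}$. The positive and negative parts of a real number $a$ are $a^+,a^-\ge0$. Define
\[
T:=P-\one\pi^T,\qquad k_{ij}:=\frac{p_{ij}}{\pi_j}-1 .
\]
Then $(Tx)_i=\sum_j\pi_jk_{ij}x_j$ and $\chi^2=\av{k_{ij}^2}$. We have $k_{ij}\ge-1$, and all rows and columns of $k$ have $\pi$-mean zero. Consequently, in every row and every column, the $\pi$-mean of $k^+$ is smaller than $1$ and that of $|k|$ is smaller than $2$.

\subsection{The memory vector and the dependence factor}
Let $\PR_i$ be the law of the pattern of the $g$-level tree with root state $i$. Let $\PR_\pi=\sum_i\pi_i\PR_i$, with expectation $\E$. The \emph{memory vector} $m$ and its image $y$ under the channel are
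\[
m_i:=\frac{\PR_i(\partial)}{\PR_\pi(\partial)}-1,\qquad y:=Tm .
\]
Both vectors are centered, have entries at least $-1$, and have $\pi$-mean zero. In particular, $\sum_i\pi_im_i^+\le1$ and $\sum_i\pi_iy_i^+\le1$.

Now add one level. The new pattern consists of $d$ subpatterns. Let $\PI$, with expectation $\EI$, be the law under which they are independent with law $\PR_\pi$. They define independent copies $y^1,\dots,y^d$ of $y$. With respect to $\PI$, the new laws $\PR_i$ and $\PR_\pi$ have densities
\[
r_i:=\prod_{c=1}^d(1+y_i^c)\qquad\text{and}\qquad Z:=\sum_i\pi_ir_i .
\]
The variable $Z$ is the \emph{dependence factor}, called $D(\partial)$ in \cite{Manuel}. The memory vector at the new root is $m'=r/Z-\one$. Thus $\E F(m')=\EI[ZF(r/Z-\one);Z>0]$ for every function $F$. We measure the dependence between the subpatterns by
\[
\beta:=\EI(\sqrt Z-1)^2 .
\]

\begin{prop}\label{prop:easy}
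If $d\chi<1$, then the reconstruction problem is unsolvable in expectation.
\end{prop}
\begin{proof}
For $g\ge1$, let $\tau_i(g)$ be the total variation distance between $\PR_i$ and $\PI$ on the $g$-level tree. We have
\[
\sum_jp_{ij}\PR_j-\PR_\pi=\sum_j\pi_jk_{ij}(\PR_j-\PI).
\]
Since total variation is subadditive over products, $\tau_i(g+1)\le d\sum_j\pi_j|k_{ij}|\tau_j(g)$. By the Cauchy--Schwarz inequality, $\|\tau(g+1)\|_\pi\le d\chi\|\tau(g)\|_\pi$.
\end{proof}

\section{The divergence of the memory vector}\label{sec:divergence}

The letter $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le CY$. A subscript, as in $C_\delta$ or $\lesssim_\delta$, indicates dependence on a parameter.

\subsection{General properties of the divergence}
Let $L\ge10$ and $\alpha:=1/(50L)$. For $u\ge0$ and $e^4\le N\le\infty$, define
\[
h(x):=\frac{1-e^{-\alpha x}}{\alpha},\qquad \phi_N(u):=\int_1^uh\big(\log(v\wedge N)\big)\,dv,\qquad
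\phi(u):=\phi_\infty(u)=\frac{\alpha+(1-\alpha)u-u^{1-\alpha}}{\alpha(1-\alpha)} .
\]
The function $h$ is increasing and concave, with $h(x)\le\min\{x,1/\alpha\}$. The convex function $\phi$ generates the Hellinger divergence of order $1-\alpha$, and $\phi_N$ is its linear continuation beyond $N$. Since $1/(1-\alpha)\le e^{2\alpha}$,
\begin{equation}\label{eq:large}
u\,h\big(\log(u\wedge N)-2\big)\le\phi_N(u)\le u\,h\big(\log(u\wedge N)\big)\qquad(u\ge1).
\end{equation}
In particular, $u\le\phi(u)$ for $u\ge e^4$. From $h'(x)=e^{-\alpha x}$ we also get
\begin{equation}\label{eq:ratio}
\frac{h(\ell)}{h(\ell-z)}\le1+\frac{Cz\,e^{-\alpha\ell}}{\ell\wedge L}\qquad\big(\ell>0,\ 0\le z\le\min\{\ell/2,L\}\big).
\end{equation}

Error terms will be measured by
\[
\psi(x):=\phi(1+|x|)\qquad\text{and}\qquad\omega(x):=\int_0^{|x|}(v\wedge1)\,dv .
\]
Note that $\frac12\min\{x^2,|x|\}\le\omega(x)\le\min\{x^2,|x|\}$. Hence $\omega(u-1)$ and $(\sqrt u-1)^2$ agree up to absolute factors for $u\ge0$. Using $\phi''(u)=u^{-1-\alpha}$ and $\phi(0)=1/(1-\alpha)$, we have
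\begin{equation}\label{eq:compare}
\begin{gathered}
\omega(u-1)\lesssim\phi_N(u)\le\phi(u)\lesssim\psi(u-1),\\
\psi(x)\lesssim L\,\omega(x),\qquad \psi(x)\le|x|\log(1+|x|)\le x^2 .
\end{gathered}
\end{equation}

Each $F\in\{\psi,\omega\}$ is even and convex, with $F(0)=F'(0)=0$, and $F'$ is concave on $[0,\infty)$. Therefore
\begin{equation}\label{eq:doubling}
F(ax)\le a^2F(x)\quad(a\ge1),\qquad F(x+z)\le2F(x)+2F(z).
\end{equation}
Moreover, $|F'(x+z)-F'(x)|\le2F'(|z|)$, so that $F(x+z)\le F(x)+F'(x)z+2F(z)$. As in \cite{vBE}, it follows for independent centered variables that
\begin{equation}\label{eq:vbe}
\E F\Big(\sum_c\xi_c\Big)\le2\sum_c\E F(\xi_c).
\end{equation}
Jensen's inequality with weights $\pi_j|k_{ij}|/2$ gives, for every vector $\xi$,
\begin{equation}\label{eq:jensen}
\omega\big((T\xi)_i\big)\le2\sum_j\pi_j|k_{ij}|\,\omega(\xi_j).
\end{equation}
Finally, $\EI r_i^{1-\alpha}=(\E(1+y_i)^{1-\alpha})^d$. Since $1-(1-a)^d$ lies between $\frac12\min\{da,1\}$ and $\min\{da,1\}$ for $a\in[0,1]$, we obtain
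\begin{equation}\label{eq:subadd}
\tfrac12\min\big\{d\,\E\phi(1+y_i),\,1/\alpha\big\}\le\EI\phi(r_i)\le\min\big\{d\,\E\phi(1+y_i),\,2/\alpha\big\}.
\end{equation}

\subsection{Perturbation and normalization}

\begin{lemma}[Perturbation inequality]\label{lem:perturb}
For $u,v\ge0$ and $0<\epsilon\le1$,
\[
\phi(u)\le(1+\epsilon)\phi(v)+C\epsilon^{-4}\psi(u-v).
\]
\end{lemma}
\begin{proof}
Let $\epsilon'$ be a small absolute multiple of $\epsilon^2$. If $|u-v|\ge\epsilon'|v-1|$, then $|u-1|\le2|u-v|/\epsilon'$, and Equations \ref{eq:compare} and \ref{eq:doubling} give $\phi(u)\lesssim\epsilon^{-4}\psi(u-v)$.

Suppose that $|u-v|<\epsilon'|v-1|$. If $v\ge1$, then $\phi(u)\le(1+\epsilon')^2\phi(v)$ by Eq.~\ref{eq:doubling}. If $\frac12\le v<1$, then $|\phi'|\lesssim|v-1|$ between $u$ and $v$, so $|\phi(u)-\phi(v)|\lesssim\epsilon'\phi(v)$. If $v<\frac12$, then $\phi(v)\gtrsim1$, while $\int_0^1(\phi')^2\lesssim1$ gives $|\phi(u)-\phi(v)|\lesssim\sqrt{\epsilon'}$. In all three cases $\phi(u)\le(1+\epsilon)\phi(v)$.
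\end{proof}

Eq.~\ref{eq:subadd} concerns the vector $r$. The next lemma bounds the cost of dividing it by $Z$.

\begin{lemma}[Normalizing inequality]\label{lem:normalize}
For $e^4\le\Lambda\le N<\infty$ and $0<\epsilon\le1$,
\[
\E\phi_N(1+m_i')\le\frac{h(\log N)}{h(\log\Lambda-2)}\Big((1+\epsilon)\,\EI\phi(r_i)+C\epsilon^{-1}L^2\Lambda^{1-2\alpha}\beta\Big).
\]
\end{lemma}
\begin{proof}
By Eq.~\ref{eq:large}, $\phi_N$ is at most the displayed fraction times $\phi_\Lambda$. It is thus enough to prove, for real numbers $r\ge0$ and $Z>0$, that
\begin{equation}\label{eq:pointnorm}
Z\phi_\Lambda(r/Z)-\phi(r)\le\epsilon\phi(r)+C\epsilon^{-1}L^2\Lambda^{1-2\alpha}(\sqrt Z-1)^2 .
\end{equation}
For $r\ge\Lambda$, the left side is nonincreasing in $r$ and the right side is increasing. So we may assume $r\le\Lambda$. With $\zeta:=(1-Z^\alpha)/\alpha$, the left side is at most
\[
Z\phi(r/Z)-\phi(r)=\frac{(Z-1+\zeta)+(r^{1-\alpha}-1)\zeta}{1-\alpha}.
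\]
We have $Z-1+\zeta\lesssim L(\sqrt Z-1)^2$, by Taylor's formula on $[\frac12,2]$ and trivially elsewhere. Also $|\zeta|\le|\sqrt Z-1|/\alpha$. Considering $r\le2$ and $r>2$ separately gives $(r^{1-\alpha}-1)^2\lesssim\Lambda^{1-2\alpha}\phi(r)$. Now Eq.~\ref{eq:pointnorm} follows from the arithmetic-geometric mean inequality.
\end{proof}

\subsection{A bound of the tangent lines}
Denote the tangent line of $\phi$ at $u>0$ by $\Gamma_u(x):=\phi(u)+\phi'(u)(x-u)$. Jensen's inequality comes from $\Gamma_u\le\phi$. The following refinement will supply the gain that we need at $d\theta=1$.

\begin{lemma}[Tangent inequality]\label{lem:tangent}
For every $\rho\in(0,1)$ there is $V_0\ge e^4$ such that, for all sufficiently large $L$ and all finite $N\ge e^{2\rho L}$, $V\ge V_0$, $x\ge0$ and $u>0$,
\[
\Gamma_u(x)\le M\phi_N(x)+\frac{x+N}{V^{1+\alpha}}\,\phi(u),\qquad\text{where } M:=\frac{h(\log V)}{h(\log N-\rho L)} .
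\]
\end{lemma}
\begin{proof}
Take $\log V_0:=8/(1-e^{-\rho/150})$. Since $\Gamma_u(1)\le0$, we have $\Gamma_u(x)\le\phi'(u)(x-1)$. For $u>V$, the concavity of $\phi'$ and the bound $u\le\phi(u)$ give $\phi'(u)\le h(\log V)+V^{-1-\alpha}\phi(u)$. Hence
\begin{equation}\label{eq:star}
\Gamma_u(x)\le x\,h\big(\log^+(u\wedge V)\big)+xV^{-1-\alpha}\phi(u)\qquad(x\ge1).
\end{equation}
Together with Eq.~\ref{eq:large}, this settles the case $x>N$.

Let $x\le N$, so that $\Gamma_u(x)\le\phi(x)=\phi_N(x)$. We may assume $M<1$, which means that $J:=N/V>e^{\rho L}$. Note that $M\ge\alpha h(\log V)=1-V^{-\alpha}$. If $\phi(x)\le J\phi(u)$, then $\phi(x)\le M\phi(x)+V^{-\alpha}J\phi(u)$, and we are done. So assume that $\phi(u)<\phi(x)/J$.

If $x\le\sqrt J$, then $\phi(u)\lesssim L/\sqrt J$, so $u\in[\frac12,2]$ for large $L$. Thus $\phi'(u)^2\lesssim\phi(u)<\phi(x)/J$. Also $(x-1)^2\lesssim\sqrt J\phi(x)$. For large $L$ we get
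\[
\Gamma_u(x)\le CJ^{-1/4}\phi(x)\le\alpha\phi(x)\le M\phi(x).
\]

If $x>\sqrt J$, put $z:=\log x-2\ge\rho L/3$. By Equations \ref{eq:large} and \ref{eq:star}, it suffices to show that
\begin{equation}\label{eq:level}
h\big(\log^+(u\wedge V)\big)\le M h(z).
\end{equation}
For $u\le e^4$ this holds because $Mh(z)\ge(1-e^{-\rho/150})h(\log V_0)\ge4$. For $u>e^4$ we have $u\le\phi(u)<x/(\alpha J)$. Hence $\log u\le z-z_0$, where $z_0:=\log(\alpha J)-2>0$. As $h$ is log-concave, the ratio $h(\min\{z-z_0,\log V\})/h(z)$ increases up to $z=z_0+\log V$ and then decreases. Since $z_0+\log V=\log(\alpha N)-2\ge\log N-\rho L$, its maximum is at most $M$. This proves Eq.~\ref{eq:level}.
\end{proof}

\section{Bounds of the entrywise product}\label{sec:product}

We first show that the dependence between the subpatterns is quadratic in the information that they carry. The stopping argument below proves a case of the approximate chain rule for the Hellinger distance, compare \cite{Jayram}.

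\begin{lemma}[Quadratic bound of the dependence factor]\label{lem:dependence}
It holds that
\[
\beta\lesssim d\sum_i\pi_i\,\E\omega(m_i')\,\E\omega(y_i).
\]
\end{lemma}
\begin{proof}
Let $Z_c:=\sum_i\pi_i\prod_{b\le c}(1+y_i^b)$, so that $Z_0=1$ and $Z_d=Z$. On $\{Z_{c-1}>0\}$, let $a^c$ be the memory vector at the root given the first $c-1$ subpatterns. Then $Z_c=Z_{c-1}(1+\xi_c)$ with $\xi_c=\langle a^c,y^c\rangle_\pi$. Under $\PI$ and given those subpatterns, $\xi_c$ is centered. So $\sqrt{1+\xi_c}$ has conditional mean $1-e_c$, where $e_c$ is the conditional mean of $\frac12(\sqrt{1+\xi_c}-1)^2$.

Let $\tau$ be the first $c$ with $Z_c<\frac12$, or $\tau=d$ if there is none. Since $\EI Z_\tau=1$,
\[
\tfrac12\EI(\sqrt{Z_\tau}-1)^2=1-\EI\sqrt{Z_\tau}=\sum_c\EI\big[\sqrt{Z_{c-1}}\,e_c;\tau\ge c\big]\le\sqrt2\sum_c\EI[Z_{c-1}e_c].
\]
Moreover,
\[
\tfrac12\beta=1-\EI\sqrt Z\le1-\EI\sqrt{Z_\tau}+\PI(Z_\tau<\tfrac12)\lesssim\EI(\sqrt{Z_\tau}-1)^2 .
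\]
Now $\EI[Z_{c-1}e_c]\lesssim\E\omega(\langle a,y\rangle_\pi)$, where $a$ has the law of $a^c$ under $\PR_\pi$ and is independent of $y$.

Write $a=\check a+\hat a$, where $\hat a$ keeps the entries larger than $1$ and $\check a$ keeps the others. Split $y$ in the same way. The vectors $\hat a,\hat y$ are nonnegative with $\pi$-mean at most $1$, so Cauchy--Schwarz gives
\[
\langle\check a,\check y\rangle_\pi^2\le\sum_i\pi_i\check a_i^2\check y_i^2,\qquad
\langle\hat a,\check y\rangle_\pi^2\le\sum_i\pi_i\hat a_i\check y_i^2,\qquad
\langle\check a,\hat y\rangle_\pi^2\le\sum_i\pi_i\check a_i^2\hat y_i .
\]
We use $\omega(x)\le x^2$ for these three terms and $\omega(x)\le|x|$ for $\langle\hat a,\hat y\rangle_\pi$. This yields $\omega(\langle a,y\rangle_\pi)\lesssim\sum_i\pi_i\omega(a_i)\omega(y_i)$. Finally, $a^c$ is a conditional expectation of $m'$ under $\PR_\pi$, and thus $\E\omega(a_i)\le\E\omega(m_i')$.
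\end{proof}

When a state receives little information, its product is close to a sum.

\begin{lemma}[Linearization]\label{lem:linear}
If $a:=d\,\E\omega(y_i)\le1$, then $\EI\,\omega\big(r_i-1-\sum_cy_i^c\big)\lesssim a^{3/2}$.
\end{lemma}
\begin{proof}
Put $v_c:=(y_i^c-1)^+-\E(y_i-1)^+$ and $u_c:=y_i^c-v_c\ge-1$. These variables are centered, with $d\,\EI u_c^2\le2a$ and $d\,\EI|v_c|\le2a$. By telescoping,
\[
r_i-1-\sum_cy_i^c=\Big(\prod_c(1+u_c)-1-\sum_cu_c\Big)+\sum_cv_c(U_c-1),
\]
where $U_c:=\prod_{b<c}(1+y_i^b)\prod_{b>c}(1+u_b)$ is independent of $v_c$. The first term has second moment $(1+\EI u_1^2)^d-1-d\,\EI u_1^2\lesssim a^2$. All factors are nonnegative with mean $1$, so a second telescoping gives
\[
\EI|U_c-1|\le2a+\EI\Big|\prod_{b\ne c}(1+u_b)-1\Big|\lesssim\sqrt a .
\]
Hence $\sum_cv_c(U_c-1)$ has absolute mean $O(a^{3/2})$, and Eq.~\ref{eq:doubling} concludes the proof.
\end{proof}

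\section{Bounds of quadratic forms}\label{sec:forms}

The operator with kernel $k^+$ can have a much larger norm than $T$. To keep the constant $1$, we will multiply $k$ only by functions that decompose into products.

\begin{lemma}\label{lem:hankel}
Suppose that the operator $x\mapsto(\sum_j\pi_j\kappa_{ij}x_j)_i$ has norm at most $\tau$ on $L_2(\pi)$, and let $a_i\in[0,\Delta]$. Then, for all vectors $z,z'$,
\[
\big|\av{\kappa_{ij}(a_i+a_j-\Delta)^+z_iz_j'}\big|\le\tau\Big(\sum_i\pi_ia_iz_i^2\Big)^{1/2}\Big(\sum_j\pi_ja_jz_j'^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
We have $(a_i+a_j-\Delta)^+=\int_0^\Delta1_{\{v<a_i\}}1_{\{\Delta-v<a_j\}}\,dv$. Apply the operator bound for each $v$, and then Cauchy--Schwarz in $v$.
\end{proof}

For $\ell,\ell'\ge0$, define
\[
f(\ell,\ell'):=\Big(\frac{\ell+\ell'}2-L\Big)^+,\qquad b(\ell,\ell'):=\min\{\ell,\ell',f(\ell,\ell')\}.
\]

\begin{lemma}[Majorant with a gap]\label{lem:majorant}
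There is a function $G(\ell,\ell')\ge h(b(\ell,\ell'))$ with the following properties.
\begin{itemize}
\item[a)] For all numbers $\ell_i\ge0$ and every vector $z$,
\[
\av{k_{ij}G(\ell_i,\ell_j)z_iz_j}\le\theta\sum_i\pi_i\Big(1-\frac{e^{-\alpha\ell_i}}{200}\Big)h(\ell_i)z_i^2 .
\]
\item[b)] If $0<\delta\le1$ and $\ell,\ell'\ge\delta L$, then $G(\ell,\ell')\lesssim_\delta f(\ell,\ell')$.
\end{itemize}
\end{lemma}
\begin{proof}
We measure $\ell,\ell',f,b,h$ and $G$ in units of $L$. So in this proof $L=1$ and $h(\ell)=50(1-e^{-\ell/50})\ge\ell-\ell^2/100$. Put
\[
\gamma(\ell):=\begin{cases}\sqrt{\ell/5}&\text{if }\ell<2,\\ \sqrt{h(\ell-1/4)-1}&\text{if }\ell\ge2,\end{cases}\qquad\gamma_0(\ell):=\gamma(\ell)1_{\{\ell<2\}},
\]
\[
G(\ell,\ell'):=\tfrac12\big((\ell\wedge2)+(\ell'\wedge2)-2\big)^++\gamma(\ell)\gamma(\ell')-\gamma_0(\ell)\gamma_0(\ell').
\]
We check that $G\ge h(b)$ for $\ell\le\ell'$, in three cases.

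If $\ell'<2$, then $G=f\ge b\ge h(b)$.

If $\ell<2\le\ell'$, put $v:=\min\{\ell,\ell'-2\}\in[0,2]$, so that $b=(\ell+v)/2$. We have $h(v+\frac74)-1\ge\frac54v$, since this holds at $v=0$ and $v=2$ and the left side is concave. Hence $\gamma(\ell)^2\gamma(\ell')^2\ge\frac v5\cdot\frac{5v}4$, and $G\ge(\ell+v)/2\ge h(b)$.

If $\ell\ge2$, then $G=1+\gamma(\ell)\gamma(\ell')$. When $\ell'\le\ell+\frac32$, we have $b\le\ell-\frac14$ and $G\ge h(\ell-\frac14)$. Otherwise put $A:=h(\ell)-1\ge0.9$ and $B:=h'(\ell)\le1$. Then $\gamma(\ell)^2\ge A-0.3B$ and $\gamma(\ell')^2\ge h(\ell+\frac54)-1\ge A+B$. The product is at least $A^2$, so $G\ge h(\ell)\ge h(b)$.

For item a), apply Lemma \ref{lem:hankel} to the first term of $G$ and the operator bound to the other two. The resulting weight of $\theta\pi_iz_i^2$ is $\frac12(\ell\wedge2)+\gamma(\ell)^2+\gamma_0(\ell)^2$ at $\ell=\ell_i$. For $\ell<2$, this is $0.9\ell\le0.92h(\ell)$. For $\ell\ge2$, it is $h(\ell-\frac14)\le h(\ell)-\frac14e^{-\ell/50}$, and $h(\ell)\le50$.

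For item b), we have $G=f$ if both arguments are smaller than $2$. Otherwise $f\ge\delta/2$ and $G\le50$.
\end{proof}

\section{Bounds of information flow}\label{sec:flow}

In this section and the next, we suppose that Theorem \ref{thm:main} is false. Then there is a sequence of solvable pairs $(d,P)$ with $d\theta\le1$ and $d\chi=o(\log d)$. By Prop.~\ref{prop:easy} we have $d\chi\ge1$, and so $d\to\infty$. We set
\[
L:=\log(1/\chi)=(1-o(1))\log d,\qquad\alpha:=\frac1{50L},\qquad q:=\frac2{1+\alpha}.
\]
Note that $L\le\log d$, $d\chi=o(L)$ and $d^\alpha\lesssim1$.

Fix $\eta\in(0,\frac13)$, to be chosen in Section \ref{sec:unsolvable}, and put $\delta:=\eta^5<\frac1{100}$. All estimates hold sufficiently far along the sequence. The terms $o(1)$ may depend on $\eta$, but constants without a subscript do not.

\subsection{Rare and common states}
For each pair $(d,P)$, define
\[
t_i:=\limsup_{g\to\infty}\EI\phi(r_i),\qquad H_i:=\limsup_{g\to\infty}\E\omega(m_i),
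\]
and let $\beta$ denote from now on the upper limit of $\EI(\sqrt Z-1)^2$. If $t=0$, then every $\PR_i$ approaches $\PI$ in Hellinger distance, against solvability. Thus $t\ne0$.

We choose a scale $s>0$ and a partition of the alphabet into \emph{rare} states $\cR$ and \emph{common} states $\cC$, such that the numbers $N_i:=(t_i/s)^q$ satisfy
\begin{equation}\label{eq:partition}
N_i\ge d^\delta\ \text{ on }\cR,\qquad N_i\le d^\delta\ \text{ on }\cC,\qquad\sum_{i\in\cR}\pi_iN_i=1 .
\end{equation}
To do so, take the least $s$ for which $\sum_{N_i>d^\delta}\pi_iN_i\le1$. For this $s$ we have $\sum_{N_i\ge d^\delta}\pi_iN_i\ge1$. Hence Eq.~\ref{eq:partition} can be met after splitting at most one state into two copies, which share its equilibrium mass and have its row and column of $k$. Such a splitting only attaches independent labels to that state. It changes neither $\theta$, $\chi$ nor the values $t_i$.

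For $i,j\in\cR$ we write
\[
\ell_i:=\log N_i\ge\delta L,\qquad x_i:=\frac{t_i}{h(\ell_i)},\qquad\epsilon_i:=\eta N_i^{-\alpha},\qquad w_{ij}:=\sqrt{N_iN_j}.
\]
From now on, the sums $\av{\cdot}$ run over $\cR\times\cR$ only. Then
\begin{equation}\label{eq:weights}
t_i=sN_i^{(1+\alpha)/2},\qquad x_i\lesssim_\delta t_i/L,\qquad\av{w_{ij}^2}=1,\qquad\pi(\cR)\le d^{-\delta}.
\end{equation}

\begin{lemma}\label{lem:apriori}
The following holds.
\begin{itemize}
\item[a)] $s\le d^{-1/2+o(1)}$ and $\beta\le d^{\delta+o(1)}s^q\le d^{-1/3}s$.
\item[b)] $H_i\lesssim t_i+s$ for all $i$. In particular, $H_i\lesssim t_i$ on $\cR$, $H_i\lesssim d^\delta s$ on $\cC$, and $\sum_i\pi_iH_i\lesssim d^\delta s$.
\item[c)] For $j\in\cR$, we have $\bar t_j:=\limsup_g\E\phi_{N_j}(1+m_j)\le(1+C\epsilon_j)t_j$.
\end{itemize}
\end{lemma}
\begin{proof}
The entry $y_i=\sum_j\pi_j(1+m_j)k_{ij}$ is an average of the numbers $k_{ij}$, so $\E\|y\|_\pi^2\le\chi^2$. Equations \ref{eq:compare} and \ref{eq:subadd} give $\sum_i\pi_it_i\lesssim d\chi^2$ and $t_i\lesssim L$. Thus $\sum_i\pi_it_i^q\le d^{-1+o(1)}$. By Eq.~\ref{eq:partition},
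\[
s^q\le\sum_i\pi_it_i^q\le2d^\delta s^q ,
\]
which proves the bound of $s$.

Next, $\E\omega(m_i')\lesssim\EI(\sqrt{r_i}-\sqrt Z)^2$, and hence $H_i\lesssim t_i+\beta$. The convexity of $(\sqrt u-1)^2$ gives $\beta\lesssim\sum_i\pi_it_i$, so $\|H\|_\pi\lesssim\|t\|_\pi$. By Lemma \ref{lem:dependence} and Eq.~\ref{eq:jensen},
\[
\beta\lesssim d\chi\|H\|_\pi^2\lesssim d\chi\,L^{2-q}\sum_i\pi_it_i^q\le d^{\delta+o(1)}s^q .
\]
Items a) and b) follow.

For item c), apply Lemma \ref{lem:normalize} with $N=N_j$ and $\epsilon=\epsilon_j$. Take $\Lambda=N_j$ if $N_j\le\sqrt d$, and $\Lambda=N_jd^{-2\delta}$ otherwise. By Eq.~\ref{eq:ratio}, the fraction in that lemma is at most $1+C\delta N_j^{-\alpha}$. Since $N_js^q=t_j^q$, the term containing $\beta$ is at most
\[
d^{\delta+o(1)}(\Lambda/N_j)^{1-2\alpha}\,t_j^{q-1}\cdot N_j^{-\alpha}t_j .
\]
In the first case $t_j\le d^{-1/4+o(1)}$. In the second case $\Lambda/N_j=d^{-2\delta}$ and $t_j\lesssim L$. Either way, this term is at most $\epsilon_jt_j$.
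\end{proof}

\subsection{The root-children bound}
For $i\in\cR$, decompose $y_i=y_i^{\rm pos}-y_i^{\rm neg}+y_i^{\rm com}$, where
\[
y_i^{\rm pos}:=\sum_{j\in\cR}\pi_jk_{ij}^+m_j,\qquad y_i^{\rm neg}:=\sum_{j\in\cR}\pi_jk_{ij}^-m_j,\qquad y_i^{\rm com}:=\sum_{n\in\cC}\pi_nk_{in}m_n .
\]
Put $A_i:=\limsup_g\E\psi(y_i^{\rm neg})$ and $B_i:=\limsup_g\E\psi(y_i^{\rm com})$. Let $V_0$ be given by Lemma \ref{lem:tangent} for $\rho=\delta^2$. Set $V_1:=\max\{V_0^2,4/\eta\}$, and define $V_{ij}\ge V_0$ by
\begin{equation}\label{eq:V}
V_{ij}^{1+\alpha}=V_1(1+k_{ij}^+)N_i^\alpha .
\end{equation}

\begin{prop}[Root-children bound]\label{prop:root}
For every $i\in\cR$,
\[
t_i\le d\sum_{j\in\cR}\pi_jk_{ij}^+\,h(\log V_{ij})\,(1+C\epsilon_i)(1+C\epsilon_j)\,x_j+C\epsilon_i^{-4}d\,(A_i+B_i).
\]
\end{prop}
\begin{proof}
Let $u:=1+y_i^{\rm pos}$. This is a convex combination of the numbers $1+m_j$, with weights $\pi_jk_{ij}^+$, and of the number $1$, with positive weight. In particular $u>0$. Since $\Gamma_u$ is affine and $\Gamma_u(1)\le0$,
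\[
\phi(u)=\Gamma_u(u)\le\sum_{j\in\cR}\pi_jk_{ij}^+\,\Gamma_u(1+m_j).
\]
Apply Lemma \ref{lem:tangent} to each term, with $N=N_j$ and $V=V_{ij}$. We have $k_{ij}^+V_{ij}^{-1-\alpha}\le\epsilon_i/4$ and $\sum_{j\in\cR}\pi_j(1+m_j+N_j)\le2$. So the error terms add up to at most $\frac12\epsilon_i\phi(u)$, and
\[
\phi(u)\le(1+\epsilon_i)\sum_{j\in\cR}\pi_jk_{ij}^+\frac{h(\log V_{ij})}{h(\ell_j-\delta^2L)}\,\phi_{N_j}(1+m_j).
\]
By Lemma \ref{lem:perturb},
\[
\phi(1+y_i)\le(1+\epsilon_i)\phi(u)+C\epsilon_i^{-4}\big(\psi(y_i^{\rm neg})+\psi(y_i^{\rm com})\big).
\]
Now take expectations and upper limits, and use Eq.~\ref{eq:subadd}. The result follows because $\bar t_j/h(\ell_j-\delta^2L)\le(1+C\epsilon_j)x_j$, by Lemma \ref{lem:apriori}.c and Eq.~\ref{eq:ratio}.
\end{proof}

We will multiply this bound by $\pi_ix_i$ and sum. The next two lemmas estimate the resulting error terms. Both use the following consequence of Eq.~\ref{eq:large} and Lemma \ref{lem:apriori}.c:
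\begin{equation}\label{eq:tail}
\limsup_{g\to\infty}\E[m_j;m_j>\Lambda]\lesssim\frac{t_j}{h(\log\Lambda-2)}\qquad(j\in\cR,\ e^4\le\Lambda\le N_j).
\end{equation}

\begin{lemma}[Flow through negative entries]\label{lem:negative}
We have $d\sum_{i\in\cR}\pi_ix_iN_i^{4\alpha}A_i=o(s^2/L)$.
\end{lemma}
\begin{proof}
The terms of $y_i^{\rm neg}$ with $m_j>d^{\delta/2}$ have a sum in $[0,1]$, which therefore dominates its own square. By Cauchy--Schwarz and $\pi(\cR)\le d^{-\delta}$, the sum of the other terms has square at most $2d^{-\delta/2}\sum_{j\in\cR}\pi_jk_{ij}^-\omega(m_j)$. Thus Eq.~\ref{eq:tail} and Lemma \ref{lem:apriori}.b give
\[
A_i\lesssim_\delta\frac1L\sum_{j\in\cR}\pi_jk_{ij}^-t_j .
\]
By Eq.~\ref{eq:weights}, the expression in the statement is at most $C_\delta\,ds^2L^{-2}\av{k_{ij}^-w_{ij}^{1+9\alpha}}$. In this average, the pairs with $w_{ij}\le d^3$ contribute at most $C\av{|k_{ij}|w_{ij}}\le C\chi$. The other pairs contribute at most $d^{-2}\av{w_{ij}^2}\le\chi$. We conclude with $d\chi=o(L)$.
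\end{proof}

\subsection{The flow through the common states}

\begin{lemma}[Two-level bound]\label{lem:common}
We have $d\sum_{i\in\cR}\pi_ix_iN_i^{4\alpha}B_i\le(C\delta+o(1))\,s^2/L$.
\end{lemma}
\begin{proof}
Put $v_i:=N_i^{(1+9\alpha)/2}L/h(\ell_i)$ for $i\in\cR$. The claim is that
\begin{equation}\label{eq:goal}
d\sum_{i\in\cR}\pi_iv_iB_i\le(C\delta+o(1))\,s .
\end{equation}
In this proof, every expectation stands for its upper limit as $g\to\infty$.

\medskip
\emph{Step 1: Removing extreme states.} Call a state \emph{deep} if $N_i>d^{2+10\delta}$. By Eq.~\ref{eq:partition},
\begin{equation}\label{eq:deep}
\sum_{i\text{ deep}}\pi_iN_i^{(1+9\alpha)/2}\lesssim d^{-1-5\delta}.
\end{equation}
Equations \ref{eq:compare} and \ref{eq:jensen} with Lemma \ref{lem:apriori}.b give $B_i\lesssim Ld^\delta s$. So the deep states contribute $o(s)$ to Eq.~\ref{eq:goal}, and we set $v_i=0$ for them. Now $v_i\lesssim_\delta\sqrt{N_i}$ for all $i\in\cR$, and $v_i\lesssim\sqrt{N_i}$ whenever $N_i\ge d$.

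The vector $v_n^*:=d\sum_{i\in\cR}\pi_iv_i|k_{in}|$ satisfies $\|v^*\|_\pi\lesssim_\delta d\chi$. Let $\cB:=\{n\in\cC:v_n^*\le d^{2\delta}\}$, and split $y_i^{\rm com}$ into the sums over $\cB$ and $\cC\setminus\cB$. By Equations \ref{eq:compare} and \ref{eq:jensen}, the second sum contributes at most
\[
CL\sum_{n\in\cC\setminus\cB}\pi_nv_n^*H_n\lesssim Ld^{-2\delta}\|v^*\|_\pi^2\,d^\delta s=o(s).
\]
It remains to prove that $\E\Psi(m)\le(C\delta+o(1))s$, where
\[
\Psi(\xi):=d\sum_{i\in\cR}\pi_iv_i\,\psi\Big(\sum_{n\in\cB}\pi_nk_{in}\xi_n\Big).
\]
The function $\Psi$ inherits Equations \ref{eq:doubling} and \ref{eq:vbe}. Moreover, the choice of $\cB$ gives
\begin{equation}\label{eq:Psi}
\Psi(\xi)\le d^{3\delta}\sum_{n\in\cB}\pi_n\omega(\xi_n).
\end{equation}

\medskip
\emph{Step 2: Descending one level.} We bound $\E\Psi(m')=\EI[Z\Psi(r/Z-\one);Z>0]$. By Eq.~\ref{eq:Psi}, we always have $\Psi(m')\le2d^{3\delta}$. On the event $Z\notin[\frac12,2]$ we have $Z\lesssim(\sqrt Z-1)^2$, so this event contributes $O(d^{3\delta}\beta)=o(s)$. On its complement,
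\[
Z\Psi(r/Z-\one)\lesssim\Psi\Big(\sum_cy^c\Big)+\Psi\Big(r-\one-\sum_cy^c\Big)+d^{3\delta}(\sqrt Z-1)^2 .
\]
For $n\in\cB$ we have $t_n\le d^\delta s=o(1)$. The lower bound in Eq.~\ref{eq:subadd} then gives $d\,\E\omega(y_n)\lesssim d^\delta s$. By Lemma \ref{lem:linear} and Lemma \ref{lem:apriori}.a, the middle term has mean $O(d^{3\delta}(d^\delta s)^{3/2})=o(s)$. Applying Eq.~\ref{eq:vbe} to the first term, we obtain
\[
\E\Psi(m)\lesssim d\,\E\Psi(Tm)+o(s).
\]

\medskip
\emph{Step 3: Locating the source of the information.} Let
\[
\cJ:=\{j:d^{2-10\delta}\le N_j\le d^{2+10\delta}\}\subset\cR .
\]
Write $m=m^{(1)}+m^{(2)}+m^{(3)}+m^{(4)}$, where $m^{(1)}$ keeps the entries that are at most $\sqrt d$. A larger entry $m_j$ goes to $m^{(2)}$ if $N_j<d^{2-10\delta}$, to $m^{(3)}$ if $j$ is deep, and to $m^{(4)}$ if $j\in\cJ$. The last three vectors are nonnegative, with $\pi$-mean at most $1$.

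We bound the first three parts with Eq.~\ref{eq:Psi} and Lemma \ref{lem:apriori}.b. First,
\[
d\,\E\Psi(Tm^{(1)})\le d^{1+3\delta}\theta^2\,\E\|m^{(1)}\|_\pi^2\lesssim d^{3\delta-1/2}\sum_j\pi_jH_j=o(s).
\]
Second, $(Tm^{(2)})_n^2\le\sum_j\pi_jm_j^{(2)}k_{nj}^2$ and $\E m_j^{(2)}\lesssim d^{1-5\delta}s$, so that
\[
d\,\E\Psi(Tm^{(2)})\lesssim d^{2-2\delta}\chi^2s=o(s).
\]
Third, $\sum_n\pi_n|(Tm^{(3)})_n|\le2\sum_j\pi_jm_j^{(3)}$, and Eq.~\ref{eq:deep} gives
\[
d\,\E\Psi(Tm^{(3)})\lesssim d^{1+3\delta}d^{-1-5\delta}s=o(s).
\]

\medskip
\emph{Step 4: The two-level kernel.} Define $\kappa_{ij}:=\sum_{n\in\cB}\pi_nk_{in}k_{nj}$ and $\sigma:=\chi/d$. The operator with kernel $\kappa$ is $T\operatorname{diag}(1_\cB)T$. Hence its norm is at most $d^{-2}$, and $\av{\kappa_{ij}^2}\le\sigma^2$. Also $\kappa_{ij}\ge-2$, because $k_{in}k_{nj}\ge-k_{in}^+-k_{nj}^+$.

By Eq.~\ref{eq:tail}, $\E m_j^{(4)}\lesssim sv_j'/L$, where $v_j':=\sqrt{N_j}\,1_{\{j\in\cJ\}}$. Jensen's inequality with weights $\pi_jm_j^{(4)}$ gives
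\begin{equation}\label{eq:fourth}
d\,\E\Psi(Tm^{(4)})\lesssim\frac{d^2s}L\av{\psi(\kappa_{ij})v_iv_j'}.
\end{equation}
We have $\log(1+|\kappa_{ij}|)\le\log^+(\sigma w_{ij})+|\kappa_{ij}|/(\sigma w_{ij})$ and $|\kappa_{ij}|\le\kappa_{ij}+4$. Therefore
\[
\psi(\kappa_{ij})\le\kappa_{ij}\log^+(\sigma w_{ij})+4\sigma w_{ij}+\frac{\kappa_{ij}^2}{\sigma w_{ij}} .
\]
Since $v_iv_j'\lesssim_\delta w_{ij}$, the last two terms contribute at most $C_\delta d^2\sigma s/L=o(s)$ to Eq.~\ref{eq:fourth}.

For the first term, put
\[
\Delta:=20\delta\log d+2\log(d\chi)\lesssim\delta L,\qquad a_i:=\big(\ell_i-(2+10\delta)\log d+\Delta\big)^+ .
\]
The vectors $v,v'$ are supported on the rare states that are not deep. On these states $0\le a_i\le\Delta$ and $2\log^+(\sigma w_{ij})=(a_i+a_j-\Delta)^+$. Moreover, $a_i>0$ implies $N_i\ge d$, and hence $v_i\lesssim\sqrt{N_i}$. Lemma \ref{lem:hankel} now gives
\[
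\big|\av{\kappa_{ij}\log^+(\sigma w_{ij})v_iv_j'}\big|\lesssim d^{-2}\Delta .
\]
This contributes at most $C\delta s$ to Eq.~\ref{eq:fourth}, and Eq.~\ref{eq:goal} follows.
\end{proof}

\section{A bound of unsolvability in expectation}\label{sec:unsolvable}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We keep the assumptions and notation of Section \ref{sec:flow}, and derive a contradiction. Put $z_i:=(1+C\epsilon_i)x_i$ on $\cR$, with the constant of Prop.~\ref{prop:root}, and $z_i:=0$ on $\cC$. Multiply the bound of that proposition by $\pi_ix_i$ and sum. Since $\eta^{-4}\delta=\eta$, Lemmas \ref{lem:negative} and \ref{lem:common} give
\begin{equation}\label{eq:summed}
\sum_{i\in\cR}\pi_ih(\ell_i)x_i^2\le d\av{k_{ij}^+h(\log V_{ij})z_iz_j}+(C\eta+o(1))\frac{s^2}L .
\end{equation}
By Eq.~\ref{eq:weights},
\begin{equation}\label{eq:zz}
z_iz_j\lesssim_\delta\frac{s^2}{L^2}\,w_{ij}^{1+\alpha}.
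\end{equation}
Write $f_{ij}$, $b_{ij}$ and $G_{ij}$ for the functions of Section \ref{sec:forms} at $(\ell_i,\ell_j)$. Then
\[
f_{ij}=\log^+(\chi w_{ij}),\qquad E_{ij}:=f_{ij}-b_{ij}=\Big(\frac{|\ell_i-\ell_j|}2-L\Big)^+ .
\]

We first replace $\log V_{ij}$ by $b_{ij}$. With $Y_{ij}:=k_{ij}^+/(\chi w_{ij})$, we have
\[
\log(1+k_{ij}^+)\le f_{ij}+\log(1+Y_{ij})\le f_{ij}+\sqrt{Y_{ij}},\qquad 0\le\ell_i-b_{ij}\le2L+2E_{ij}.
\]
Thus Eq.~\ref{eq:V} gives $\log V_{ij}\le b_{ij}+C_\delta+2E_{ij}+\sqrt{Y_{ij}}$. Moreover, $h'(b_{ij})\le2w_{ij}^{-\alpha}e^{\alpha E_{ij}}$. By the concavity of $h$ and the inequality $e^{\alpha E}\sqrt Y\le e^{2\alpha E}+Y$,
\begin{equation}\label{eq:hV}
h(\log V_{ij})\le h(b_{ij})+C_\delta w_{ij}^{-\alpha}\big(e^{E_{ij}}+Y_{ij}\big).
\end{equation}
If $E_{ij}>0$, then $w_{ij}e^{E_{ij}}=\chi\max\{N_i,N_j\}$. The rows and columns of $k^+$ have $\pi$-mean at most $1$, and therefore
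\[
\av{k_{ij}^+w_{ij}\big(e^{E_{ij}}+Y_{ij}\big)}\le\av{|k_{ij}|w_{ij}}+\chi\av{k_{ij}^+(N_i+N_j)}+\chi^{-1}\av{k_{ij}^2}\le4\chi .
\]
By Eq.~\ref{eq:zz}, the last term of Eq.~\ref{eq:hV} contributes at most $C_\delta\,d\chi s^2/L^2=o(s^2/L)$ to Eq.~\ref{eq:summed}.

Next we restore the signs of the kernel. We have
\[
k_{ij}^+h(b_{ij})\le k_{ij}^+G_{ij}\le k_{ij}G_{ij}+G_{ij}.
\]
By Lemma \ref{lem:majorant}.b, $w_{ij}^\alpha G_{ij}\lesssim_\delta(\chi w_{ij})^\alpha\log^+(\chi w_{ij})\lesssim\chi w_{ij}$. Hence $d\av{G_{ij}z_iz_j}\le C_\delta\,d\chi s^2/L^2=o(s^2/L)$. We apply Lemma \ref{lem:majorant}.a to the remaining term, and Eq.~\ref{eq:summed} becomes
\[
\sum_{i\in\cR}\pi_ih(\ell_i)x_i^2\le d\theta\sum_{i\in\cR}\pi_i\Big(1-\frac{N_i^{-\alpha}}{200}\Big)\big(1+C\eta N_i^{-\alpha}\big)^2h(\ell_i)x_i^2+(C\eta+o(1))\frac{s^2}L .
\]
Now use $d\theta\le1$. If $\eta$ is smaller than a suitable absolute constant, we obtain
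\[
\frac1{400}\sum_{i\in\cR}\pi_iN_i^{-\alpha}h(\ell_i)x_i^2\le(C\eta+o(1))\frac{s^2}L .
\]
On the other hand, Equations \ref{eq:partition} and \ref{eq:weights} and the bound $h\le50L$ give
\[
\sum_{i\in\cR}\pi_iN_i^{-\alpha}h(\ell_i)x_i^2=s^2\sum_{i\in\cR}\frac{\pi_iN_i}{h(\ell_i)}\ge\frac{s^2}{50L}.
\]
Since $s>0$ and $C$ does not depend on $\eta$, these inequalities are incompatible for small $\eta$.
\end{proof}

\section{Solvable channels below the percolation bound}\label{sec:solvable}

It remains to show that the order $\log d$ in Theorem \ref{thm:main} is correct. We use the recursive method of reconstruction described in \cite{MP} and \cite{survey}.

\begin{prop}\label{prop:hadamard}
Let $d\ge1000$, and let $K$ be a power of two with $4\le K\le d$. There is an irreducible, aperiodic and reversible channel on $K+1$ states that is solvable on the complete $d$-ary tree and satisfies
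\[
d\chi=50\log d,\qquad d|\theta_1|=50\sqrt{2/K}\,\log d .
\]
\end{prop}
\begin{proof}
Let $W$ be the symmetric Sylvester--Hadamard matrix of order $K/2$, and put $\epsilon:=50(\log d)/d<\frac12$. Set $\pi_0:=1-\epsilon$ and $\pi_j:=\epsilon/K$ for $j\ge1$. Define $p_{ij}:=\pi_j(1+k_{ij})$, where $k_{ij}=0$ if $i=0$ or $j=0$, and
\[
(k_{ij})_{i,j\ge1}:=\begin{pmatrix}W&-W\\-W&W\end{pmatrix}.
\]
This matrix is symmetric, with zero row sums and spectral norm $\sqrt{2K}$. So $P$ is reversible, $\chi=\epsilon$ and $|\theta_1|=\epsilon\sqrt{2/K}$. All transitions to and from state $0$ have positive probability, so $P$ is irreducible and aperiodic.

For $j\ge1$, let $S_j:=\{n:k_{jn}=-1\}$. A parent in state $j$ never has a child in $S_j$. Distinct rows of the matrix above are orthogonal or opposite. Hence a parent in any state $i\ne j$, including $i=0$, sends each child to $S_j$ with probability at least $\epsilon/2$.

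We label the nodes recursively, starting with the true states at the leaves. A node gets label $j\ge1$ if $j$ is the only index for which at most $d\epsilon/4$ of its children have their labels in $S_j$. Otherwise it gets label $0$. We claim that, given its state, each node is mislabeled with probability at most $\epsilon/16$.

Suppose that this holds for the children of a node. Given the state of the node, the number of child labels in $S_j$ is binomial. Its success probability is at most $\epsilon/16$ if the state is $j$, and at least $7\epsilon/16$ otherwise. By the Chernoff bounds, each of these $K$ counts falls on the wrong side of $d\epsilon/4$ with probability at most $e^{-d\epsilon/25}=d^{-2}$. So the node is mislabeled with probability at most $K/d^2\le\epsilon/16$, proving the claim.

Thus the root is recovered with probability at least $31/32$, for every root state and every $g$.
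\end{proof}

Taking $K$ of order $d$ gives solvable channels with $d\chi=50\log d$ and $d\theta\to0$.

\begin{proof}[Proof of Corollary \ref{cor:main}]
The operator $T$ has rank $\operatorname{rank}P-1$. Under the assumptions of item a), it follows that $d\chi\le d\theta\sqrt{\operatorname{rank}P-1}\le c_*\log d$, and Theorem \ref{thm:main} applies.

By item a), every solvable channel in item b) has $|\theta_1|>1/d$. Conversely, fix $\theta\in(1/d,1)$. Mossel \cite{Mossel01} proved that the binary channel $\theta I+(1-\theta)\one\pi^T$ is solvable on the complete $d$-ary tree when $\pi_1>0$ is small enough. This channel is reversible with $\theta_1=\theta$, which proves item b).

For item c), apply Prop.~\ref{prop:hadamard} with the power of two $K$ such that $5000\log^2d<K\le10^4\log^2d$. For $d\ge10^7$ we have $K\le d$, as required.
\end{proof}

\end{document}
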